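# A Short Proof of the Regret Bound for Min Pacing with Budget and ROS Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Advertising platforms often enforce a budget and a return-on-spend (ROS) target with two separate pacing services. The min-pacing algorithm lets each service propose a bid and submits the lower one. Balseiro, Bhawalkar, Feng, Lu, Mirrokni, Sivan and Wang proved that, under regularity assumptions, it has $O(\sqrt T)$ regret over $T$ bounded, i.i.d., truthful auctions, with step-sizes of order $T^{-1/2}$. Their proof follows the dual variables through an ODE approximation and a stochastic stability theorem.

We give an elementary proof consisting of a one-round inequality and a telescoping sum. It assumes that the expected slack of each constraint crosses zero, and that the two crossing points differ. It does not need the original Lipschitz and strong monotonicity assumptions. A separate argument covers coinciding crossing points, provided the two step-sizes are equal and bidding one's value leaves positive expected ROS slack.

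## 1 Introduction

An advertiser who uses autobidding typically asks for as much value as possible, subject to a budget and a target return on spend [A+24]. A single primal-dual controller can enforce both constraints with $O(\sqrt T)$ regret in i.i.d. truthful auctions [FPW23]. In practice the two constraints may belong to different systems. The main theorem of Balseiro et al. [BBF+24] says that, under regularity assumptions, these systems achieve the same rate by taking the minimum of their bids.

The proof of that theorem shows that the dual variables reach a neighborhood of an optimal dual solution and stay there. Does a regret bound need such precise control of the dynamics? We show that it does not.

### 1.1 Pacing Services

A pacing service keeps a dual variable for its constraint. It raises the variable after a round that violates the constraint, and lowers it after a round that leaves slack. *Dual-optimal pacing* feeds both variables into one bidding formula. In *min pacing*, each service computes the bid it would place if it were alone, and the lower bid enters the auction. Both services then learn from the outcome. The difficulty is that one of them is learning from a bid it did not choose.

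### 1.2 Our Results

**Theoretical evaluation.** Theorem 1 proves the regret bound of [BBF+24] for the same algorithm and benchmark, under weaker assumptions and with explicit constants. Theorem 2 restates their constraint guarantees, which we also prove so that the paper is self-contained. Theorem 3 is an extension, and the short proof does not depend on it. It includes the degenerate case in which both constraints bind, for which [BBF+24] announce an $O(\sqrt T)$ bound without giving a proof.

| | Expected slacks | Non-degeneracy | Lipschitz and strongly monotone slacks | Two step-sizes |
|---|---|---|---|---|
| [BBF+24, Theorem 1] | cross zero once | assumed | assumed | equal |
| Theorem 1 | cross zero | assumed | not needed | may differ |
| Theorem 3 | ROS slack positive at multiplier 1 | not needed | not needed | equal |

*Table 1: Conditions for $O(\sqrt T)$ regret of min pacing. All rows assume bounded i.i.d. truthful auctions, fixed positive initial dual variables, and step-sizes of order $T^{-1/2}$.*

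**Technical contribution.** From the viewpoint of the service whose constraint binds, the other service only imposes a cap on the bid. A cap above the benchmark bid is harmless, because the single-constraint analysis compares the submitted bid only with the benchmark bid. A cap below it means that the other service is shading more than its own constraint requires, so its dual variable drifts down. We charge the regret of these rounds to that drift. Both kinds of charge telescope by the same one-dimensional lemma.

This replaces the phase-plane analysis, the Gronwall and Doob estimates, Kushner's stability theorem, and the coupling with an auxiliary algorithm in [BBF+24]. We never need the dual variables to converge.

### 1.3 Related Work

The closest work is [BBF+24], which contains the only earlier proof of the theorem that we know of. The algorithm, the crossing points, the statement of Lemma 3.2, and the plan of reducing to the binding constraint all come from that paper. Bounding regret by a sum of dual variables times slacks is the standard method of [BG19, BLM23]. Feng, Padmanabhan and Wang [FPW23, Section 3] bound that sum for multiplicative updates using inequality (5) below. Their bound is the case $c=0$ of our Lemma A.2, to which we add a threshold. Our proof of Theorem 2 follows [BLM23, FPW23, BBF+24], and we claim no novelty for it.

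Lucier et al. [LPSZ24] study a different algorithm that also submits the lower of two bids. They split the regret between the two constraints and concentrate on rounds in which the bid is too low. Our treatment of the slack service is one-sided in the same spirit. Their results cover non-truthful auctions and competing autobidders, with regret of order $T^{7/8}$ in the stationary case. More recently, Yang, Zuo and Kim [YZK26] apply the minimum rule to multipliers computed from forecasts rather than by dual updates.

## 2 The setup

We use the model of [BBF+24]. In round $t=1,\dots,T$, a bidder sees a value $v_t\in[0,1]$ and bids $b_t\ge0$. The bidder receives an allocation $x_t(b_t)\in[0,1]$ and pays $p_t(b_t)\in[0,1]$. The triples $\gamma_t=(v_t,x_t,p_t)$ are i.i.d. from an unknown distribution $\mathcal P$. We write $\mathbb E_t$ for expectation given $\gamma_1,\dots,\gamma_{t-1}$, and $u_+=\max\{u,0\}$.

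**The optimization objective.** The budget is $\rho T$ for a fixed $\rho>0$. The slacks of the two constraints in round $t$ are
$$g_t^{\rm ROS}(b)=v_tx_t(b)-p_t(b),\qquad g_t^{\rm BUD}(b)=\rho-p_t(b).$$
Throughout, $a$ ranges over $\{{\rm ROS},{\rm BUD}\}$. The offline optimum is
$$\mathsf{OPT}=\sup\Big\{\sum_{t=1}^T v_tx_t(b'_t)\ :\ b'_1,\dots,b'_T\ge 0,\ \ \sum_{t=1}^T g_t^a(b'_t)\ge0\text{ for both }a\Big\}.$$

**Truthful auctions.** An auction is truthful if $x_t$ is nondecreasing and $p_t(b)=bx_t(b)-\int_0^bx_t(u)\,du$. In particular $p_t(b)\le bx_t(b)$. (The regret proof of [BBF+24] also relies on this inequality, which forces $p_t(0)=0$.) Bounding the integral by its endpoint values gives, for $b\le b'$,
$$b\,\big(x_t(b')-x_t(b)\big)\ \le\ p_t(b')-p_t(b)\ \le\ b'\big(x_t(b')-x_t(b)\big).\tag{1}$$
Hence, for any $u\ge0$, the function $b\mapsto ux_t(b)-p_t(b)$ is nondecreasing on $[0,u]$ and nonincreasing on $[u,\infty)$.

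### 2.1 The Bidding Algorithms

Put $\theta^{\rm ROS}=1$ and $\theta^{\rm BUD}=0$. Service $a$ with dual variable $z>0$ proposes the bid $(\theta^a+1/z)v_t$. Its Lagrangian is $v_tx_t(b)+zg_t^a(b)$.

**Lemma 2.1.** *In a truthful auction, for every cap $q\in[0,\infty]$, the bid $\min\{(\theta^a+1/z)v_t,\ q\}$ maximizes the Lagrangian of service $a$ over $0\le b\le q$.*

*Proof.* Up to an additive constant, the Lagrangian is $z\,(ux_t(b)-p_t(b))$ with $u=(\theta^a+1/z)v_t$. By (1), it is nondecreasing up to $u$ and nonincreasing afterwards. ∎

**Dual-Optimal Pacing.** Given dual variables $\lambda,\mu\ge0$, not both zero, the same reasoning shows that
$$b=\frac{1+\lambda}{\lambda+\mu}\,v_t\quad\text{maximizes}\quad v_tx_t(b)+\lambda g_t^{\rm ROS}(b)+\mu g_t^{\rm BUD}(b).\tag{2}$$
We use this formula only in Appendix C.

**Min Pacing.** The algorithm $\mathsf{MinPacing}$ has step-sizes $\alpha,\eta\in(0,1/2]$ and starts from $B_1=\rho T$. As in the analysis of [BBF+24], the initial dual variables $\lambda_1,\mu_1$ are positive constants. In round $t$ it bids
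$$b_t=\min\{k_tv_t,\ B_t\},\qquad k_t=\min\{1+1/\lambda_t,\ 1/\mu_t\},\tag{3}$$
and updates
$$\lambda_{t+1}=\lambda_te^{-\alpha g_t^{\rm ROS}(b_t)},\qquad \mu_{t+1}=\mu_te^{-\eta g_t^{\rm BUD}(b_t)},\qquad B_{t+1}=B_t-p_t(b_t).\tag{4}$$

To treat the services together, write $z_t^{\rm ROS}=\lambda_t$, $z_t^{\rm BUD}=\mu_t$ and $k_t^a=\theta^a+1/z_t^a$. These quantities and $B_t$ are determined before round $t$. Since $p_t(b_t)\le b_tx_t(b_t)\le k_t^av_tx_t(b_t)$, both services satisfy
$$z_t^a\,g_t^a(b_t)\ \ge\ z_t^a(\theta^a-k_t^a)\,v_tx_t(b_t)\ \ge\ -1.\tag{5}$$

## 3 Theoretical Analysis of the Min Pacing Algorithm

The regret of $\mathsf{MinPacing}$ is
$$\mathsf{Regret}=\mathbb E\Big[\mathsf{OPT}-\sum_{t=1}^Tv_tx_t(b_t)\Big].$$
The cap $B_t$ prevents overspending, so for the budget the question is how long it lasts.

**Definition 3.1.** The stopping time $\tau$ is the first round with $B_{\tau+1}\le1$, or $T$ if there is none.

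Let $\bar g^a(k)=\mathbb E[g_t^a(kv_t)]$ be the expected slack of constraint $a$ under a fixed multiplier $k$.

**Assumption 1 (crossing).** There are $\bar k^{\rm BUD}>0$ and $\bar k^{\rm ROS}>1$ such that, for both $a$, we have $\bar g^a(\bar k^a)=0$ and $\bar g^a\ge0$ on $(0,\bar k^a]$.

This follows from Assumption 1 of [BBF+24], which also requires Lipschitz continuity and a unique crossing. It implies $\rho\le1$, so $|g_t^a(b)|\le1$ for all bids.

Let $k^*$ be the smaller of the two crossing points and $k^+$ the larger. Name the services $i$ and $j$ so that $\bar k^i=k^*$ and $\bar k^j=k^+$. We call $i$ the *binding* service and $j$ the *slack* service. The bid $k^*v_t$ is our benchmark.

**Lemma 3.2.** *For truthful auctions under Assumption 1, $\mathbb E[\mathsf{OPT}]\le\mathbb E\sum_{t=1}^Tv_tx_t(k^*v_t)$.*

*Proof.* Let $z=1/(k^*-\theta^i)>0$. For any feasible bids $b'_t$, Lemma 2.1 gives
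$$\sum_tv_tx_t(b'_t)\le\sum_t\big(v_tx_t(b'_t)+zg_t^i(b'_t)\big)\le\sum_t\big(v_tx_t(k^*v_t)+zg_t^i(k^*v_t)\big).$$
Take the supremum, then expectations, and use $\bar g^i(k^*)=0$. ∎

**Assumption 2 (non-degeneracy).** $k^*<k^+$.

This is Assumption 2 of [BBF+24]. Their Assumption 3, on second moments, holds automatically in the bounded model. We do not use their Assumption 4, on strong monotonicity.

Define $\mu^{\max}=\max\{\mu_1,2/\rho\}$ and $M=\eta^{-1}\log(\mu^{\max}/\mu_1)$.

**Theorem 1.** *Suppose the auctions are truthful and Assumptions 1 and 2 hold. Then $\mathsf{MinPacing}$ satisfies*
$$\mathsf{Regret}\ \le\ \frac{k^+}{k^+-k^*}\Big(\frac{2\lambda_1}{\alpha}+\frac{2\mu_1}{\eta}+4(\alpha+\eta)T\Big)+\frac{k^++M}{\rho}.$$
*In particular, if $\alpha$ and $\eta$ are $\Theta(T^{-1/2})$, the regret is $O(\sqrt T)$.*

The proof, in Appendix A, has three steps.

(1) *Charging one round.* The expected loss in a round is at most a sum of two terms, one for each service. The slack service's term is switched on only when its dual variable exceeds a threshold.

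(2) *Telescoping.* On every sample path, each term sums to $O(\sqrt T)$ under the multiplicative update.

(3) *Regret analysis.* We add the two sums and discard the last $O(\sqrt T)$ rounds, in which the remaining budget may be small.

The last step uses the budget part of the next theorem, proved in Appendix B.

**Theorem 2.** *Suppose $p_t(b)\le bx_t(b)$ for all $t$ and $b$. On every sample path, $\mathsf{MinPacing}$ has the following properties.*

**(ROS constraint.)** $\ \sum_{t=1}^T\big(p_t(b_t)-v_tx_t(b_t)\big)\le\alpha^{-1}\log(1+2\alpha T/\lambda_1)$.

**(Budget endurance.)** *For all $t\le T+1$, we have $\mu_t\le\mu^{\max}$ and*
$$B_t\ge\rho(T-t+1)-M.\tag{6}$$
*Consequently $T-\tau\le(1+M)/\rho$.*

*For step-sizes $\Theta(T^{-1/2})$, the ROS violation is $O(\sqrt T\log T)$ and $T-\tau=O(\sqrt T)$.*

The bound in Theorem 1 grows as the crossing points approach each other. With equal step-sizes, a different argument avoids this. It is given in Appendix C.

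**Theorem 3.** *Suppose the auctions are truthful, $\beta:=\bar g^{\rm ROS}(1)>0$, and $\alpha=\eta=\Theta(T^{-1/2})$. Then $\mathsf{MinPacing}$ has regret $O(\sqrt T)$, whether or not Assumptions 1 and 2 hold. The implied constant depends on $\mathcal P$ only through $\beta$.*

The condition $\beta>0$ is part of the single-crossing assumption of [BBF+24].

## A Proof of the regret bound

### Step 1: Charging One Round

Define the loss against the benchmark bid, and a weight for the slack service:
$$r_t=v_tx_t(k^*v_t)-v_tx_t(b_t),\qquad w_t=\frac{(k^+-k_t^j)_+}{k^+-k^*}.$$

**Lemma A.1.** *Under the hypotheses of Theorem 1, if $B_t\ge k^+$ then*
$$\mathbb E_t[r_t]\le\mathbb E_t\big[z_t^ig_t^i(b_t)+w_tz_t^jg_t^j(b_t)\big].$$

*Proof.* Fix the history and write $h^a=z_t^a\,\mathbb E_t[g_t^a(b_t)]$. We use two observations.

(a) Suppose that, for every $\gamma_t$, the Lagrangian of service $a$ is at least as large at $b_t$ as at $k^*v_t$. This says $r_t\le z_t^a\big(g_t^a(b_t)-g_t^a(k^*v_t)\big)$. Since $\bar g^a(k^*)\ge0$, we get $\mathbb E_t[r_t]\le h^a$.

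(b) Suppose $k_t\le\bar k^a$. Then $k_tv_t\le k^+\le B_t$, so $b_t=k_tv_t$ and $h^a=z_t^a\,\bar g^a(k_t)\ge0$.

**Case 1: $k_t^j\ge k^*$.** The bid is the proposal of service $i$, capped at $q=\min\{k_t^jv_t,B_t\}\ge k^*v_t$. Lemma 2.1 and (a) give $\mathbb E_t[r_t]\le h^i$. Also $w_th^j\ge0$ by (b), because $w_t>0$ implies $k_t\le k_t^j<\bar k^j$.

**Case 2: $k_t^j<k^*$.** Now $w_t\ge1$ and $k_t<k^*$. By (b), $b_t=k_tv_t$ and both $h^i$ and $h^j$ are nonnegative. The bid is the uncapped proposal of the service with the smaller multiplier. Applying Lemma 2.1 and (a) to that service gives $\mathbb E_t[r_t]\le\max\{h^i,h^j\}\le h^i+w_th^j$. ∎

### Step 2: Telescoping

**Lemma A.2.** *Let $z_1>0$ and $0<\sigma\le1/2$. Suppose $z_{t+1}=z_te^{-\sigma g_t}$, where $|g_t|\le1$ and $z_tg_t\ge-1$. Then for every $c\ge0$ and every $n\le T$,*
$$S_c:=\sum_{t=1}^n(z_t-c)_+\,g_t\ \le\ R:=\frac{2z_1}{\sigma}+4\sigma T.$$

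*Proof.* Let $F(s)=\int_{-\infty}^s(e^u-c)_+\,du$, so that $0\le F(s)\le e^s$. Between $\log z_t$ and $\log z_{t+1}$, the derivative $F'$ is Lipschitz with constant $e^\sigma z_t\le2z_t$. Therefore
$$F(\log z_{t+1})\le F(\log z_t)-\sigma(z_t-c)_+\,g_t+\sigma^2z_tg_t^2.$$
The hypotheses give $z_tg_t^2\le|z_tg_t|\le z_tg_t+2$. Summing over $t\le n$ and dividing by $\sigma$,
$$S_c\le\frac{z_1}{\sigma}+\sigma(S_0+2T)=\frac R2+\sigma S_0.$$
Taking $c=0$ gives $S_0\le R$. Substituting this back gives $S_c\le R$. ∎

### Step 3: Regret Analysis

Let $n=\big(T-\lfloor(k^++M)/\rho\rfloor\big)_+$. This number is deterministic, and (6) gives $B_t\ge k^+$ for all $t\le n$. With $c=1/(k^+-\theta^j)>0$, the identity $k_t^j=\theta^j+1/z_t^j$ gives
$$w_tz_t^j=\frac{k^+-\theta^j}{k^+-k^*}\,(z_t^j-c)_+.$$
By Lemma 3.2, $\mathsf{Regret}\le\sum_{t=1}^T\mathbb E[r_t]$. We use Lemma A.1 for $t\le n$ and $r_t\le1$ for $t>n$:
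$$\mathsf{Regret}\le\mathbb E\sum_{t=1}^nz_t^ig_t^i(b_t)+\frac{k^+-\theta^j}{k^+-k^*}\;\mathbb E\sum_{t=1}^n(z_t^j-c)_+\,g_t^j(b_t)+\frac{k^++M}{\rho}.$$
By (4) and (5), Lemma A.2 applies to both sums on every sample path, with threshold $0$ in the first and $c$ in the second. It bounds the ROS service's sum by $2\lambda_1/\alpha+4\alpha T$, and the budget service's sum by $2\mu_1/\eta+4\eta T$. Both coefficients are positive and at most $k^+/(k^+-k^*)$. This proves Theorem 1. ∎

## B Proof of Theorem 2

**ROS constraint.** If $g_t^{\rm ROS}(b_t)\ge0$, then $\lambda_{t+1}\le\lambda_t$. Otherwise, (5) and the bound $e^u\le1+2u$ on $[0,1]$ give $\lambda_{t+1}\le\lambda_t+2\alpha$. Hence $\lambda_{T+1}\le\lambda_1+2\alpha T$. By (4), the violation equals $\alpha^{-1}\log(\lambda_{T+1}/\lambda_1)$, and the claim follows.

**Budget endurance.** If $\mu_t\ge1/\rho$, then $p_t(b_t)\le b_t\le\rho$, so $\mu_{t+1}\le\mu_t$. Otherwise $\mu_{t+1}\le e^\eta\mu_t\le2/\rho$. Thus $\mu_t\le\mu^{\max}$ for all $t$. By (4),
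$$M\ \ge\ \frac1\eta\log\frac{\mu_t}{\mu_1}=\sum_{s<t}\big(p_s(b_s)-\rho\big)=\rho(T-t+1)-B_t,$$
which is (6). If $\tau<T$, then $B_{\tau+1}\le1$, and (6) gives $\rho(T-\tau)\le1+M$. ∎

## C Analysis of the degenerate case

We prove Theorem 3 by showing that the min-pacing multiplier is the dual-optimal multiplier for another pair of dual variables $(\ell,m)$. This pair is the gradient of a potential in the coordinates $y=(\log\lambda,\log\mu)$. Write $y_t=(\log\lambda_t,\log\mu_t)$, and let $(\ell_t,m_t)$ be the pair at $y_t$.

**Lemma C.1.** *There is a $C^1$ function $\Phi:\mathbb R^2\to[0,\infty)$, independent of $\mathcal P$, whose gradient $(\ell,m)=\nabla\Phi(y)$ is nonnegative and satisfies*
$$\frac{1+\ell}{\ell+m}=\min\Big\{1+\frac1\lambda,\ \frac1\mu\Big\}.\tag{7}$$
*Moreover, for truthful auctions and $\alpha=\eta$, there is a constant $C=C(\rho,\mu_1)$ such that*
$$\ell_tg_t^{\rm ROS}(b_t)+m_tg_t^{\rm BUD}(b_t)\le\frac{\Phi(y_t)-\Phi(y_{t+1})}{\alpha}+C\alpha(1+\ell_t).\tag{8}$$

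*Proof.* The function $\psi(u)=\log(1+u)+u/(1+u)$ is an increasing bijection of $[0,\infty)$. Put $L(s)=\psi^{-1}(s_+)$ and $H(s)=\int_0^sL$. Since $u\psi'(u)$ is the derivative of $u^2/(1+u)$, we have $H(\psi(u))=u^2/(1+u)$.

Let $s=\log\lambda-\log\mu+\mu$, and define
$$(\Phi,\ell,m)=\begin{cases}\big(\lambda,\ \ \lambda,\ \ 0\big)&\text{if }\mu\le\lambda/(1+\lambda),\\[2pt]\big(\mu+H(s),\ \ L(s),\ \ \mu+(\mu-1)L(s)\big)&\text{if }\mu\ge\lambda/(1+\lambda).\end{cases}$$
Because $\nabla s=(1,\mu-1)$, each formula satisfies $\nabla\Phi=(\ell,m)$. On the common boundary $s=\psi(\lambda)$, so the two triples agree there. Hence $\Phi$ is $C^1$. Identity (7) holds in each region by substitution.

Clearly $\Phi,\ell\ge0$. The sign of $m$ needs checking only in the second region, when $\mu<1$. There, raising $\lambda$ to $\mu/(1-\mu)$ reaches the boundary without decreasing $\ell$. So $\ell\le\mu/(1-\mu)$, which says $m\ge0$.

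For (8), Theorem 2 confines the iterates to the half-plane $\mu\le\mu^{\max}$, on which $\mu$ and $s$ are Lipschitz functions of $y$. The function $\log(1+L(s))$ is $1$-Lipschitz in $s$, because $\psi'(u)\ge1/(1+u)$. The function $\log(1+\lambda)$ is $1$-Lipschitz in $\log\lambda$. These two agree on the common boundary, so $\log(1+\ell)$ is Lipschitz on the half-plane. In both regions, $m=(\mu+(\mu-1)\ell)_+$.

The step $y_{t+1}-y_t=-\alpha\big(g_t^{\rm ROS}(b_t),g_t^{\rm BUD}(b_t)\big)$ has length $O(\alpha)$. Along it, $\ell$ and $m$ therefore change by $O(\alpha(1+\ell_t))$, with constants depending only on $\rho$ and $\mu_1$. The mean value theorem gives (8). ∎

*Proof of Theorem 3.* Define the dual function
$$D(\ell,m)=\mathbb E\,\max_{b\ge0}\big\{v_tx_t(b)+\ell g_t^{\rm ROS}(b)+mg_t^{\rm BUD}(b)\big\},$$
and let $D_t=D(\ell_t,m_t)$. Feasible bids have nonnegative total slacks, so $D_t\ge\mathbb E[\mathsf{OPT}]/T$. Trying the bids $0$ and $v_t$ gives $D_t\ge\rho m_t$ and $D_t\ge\beta\ell_t-m_t$. Hence $\ell_t\le C'D_t$, where $C'=(1+1/\rho)/\beta$.

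The regret is at most $T$, so we may assume that $T\ge4$ and $CC'\alpha\le1$. By (6), there is a deterministic $n=T-O(\sqrt T)$ such that $B_t\ge\sqrt T$ for all $t\le n$.

Fix $t\le n$. By (2) and (7), the bid $k_tv_t$ maximizes the Lagrangian with dual variables $(\ell_t,m_t)$. If $b_t\ne k_tv_t$, then $b_t=B_t$ and $k_t>2$, so $\ell_t<1$ by (7). In that case (1) gives $x_t(k_tv_t)-x_t(B_t)\le1/B_t$, and the cap lowers the Lagrangian by at most $(1+\ell_t)/B_t\le2/\sqrt T$. Thus
$$\mathbb E_t\big[v_tx_t(b_t)+\ell_tg_t^{\rm ROS}(b_t)+m_tg_t^{\rm BUD}(b_t)\big]\ge D_t-\frac2{\sqrt T}.$$
Sum over $t\le n$, and apply (8), $\Phi\ge0$ and $\ell_t\le C'D_t$:
$$\begin{aligned}\mathbb E\sum_{t=1}^nv_tx_t(b_t)&\ge(1-CC'\alpha)\sum_{t=1}^n\mathbb E[D_t]-\frac{\Phi(y_1)}\alpha-C\alpha T-2\sqrt T\\&\ge(1-CC'\alpha)\,\frac nT\,\mathbb E[\mathsf{OPT}]-O(\sqrt T).\end{aligned}$$
Since $\mathsf{OPT}\le T$, the regret is at most $CC'\alpha T+(T-n)+O(\sqrt T)=O(\sqrt T)$. ∎
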